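\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Geometric descent beyond convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give one combinatorial condition on the sublevel sets of a function that guarantees rectifiable descent trajectories. It holds for quasiconvex functions, for analytic and o-minimal functions, for functions whose sublevel sets have uniformly positive reach, and for all finite minima of these.
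\end{abstract}

\section{Introduction}

A bounded orbit of the gradient system
\begin{equation}\label{eq:grad}
\dot x=-\nabla f(x)
\end{equation}
on $\R^d$ can have infinite length, even when $f$ is $C^\infty$-smooth \cite{PM}. Two classical hypotheses prevent this. One is analyticity, or definability in an o-minimal structure, which acts through the Kurdyka--{\L}ojasiewicz inequality \cite{Loj,K98}. The other is convexity of the sublevel sets, which acts through self-contractedness of the orbits \cite{MP,DDDL}. Neither mechanism explains the other. Analytic orbits need not be self-contracted, and convex functions may violate the Kurdyka--{\L}ojasiewicz inequality \cite[Section 4.3]{BDLM}.

Since the shape of an orbit depends only on the sublevel sets, it is natural to replace \eqref{eq:grad} by the normal cone inclusion
\begin{equation}\label{eq:inc}
\dot x\in -N_{[f\le f(x)]}(x).
\end{equation}
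Daniilidis, Drusvyatskiy and Lewis \cite{DDL} proved that when the sublevel sets form a convex foliation, every point is joined to the lowest set by a solution of \eqref{eq:inc} of finite length. Longinetti, Manselli and Venturi \cite{LMV} obtained related existence and uniqueness results.

Here we remove convexity from the theorem of \cite{DDL}. Call a sequence of points with decreasing values of $f$ a \emph{staircase} if, as judged by the normal at each of the points, all the later ones appear to lie uphill. A quasiconvex function has no staircase with two points. We ask only that, for each fixed positive apparent slope, the number of points in a staircase be \emph{bounded}. The bound is arbitrary, and may grow at any rate as the slope tends to zero. Under this condition every point is the origin of a strictly descending trajectory that is either unbounded or reaches the lowest set with finite length (Theorem~\ref{thm:main}). At irregular points the cone in \eqref{eq:inc} is replaced by the convex cone generated by limits of nearby normals, which changes nothing for convex foliations.

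The condition holds in both classical settings, so a single argument now yields both finite length theorems. It is also preserved by finite minima and by $C^1$ changes of variables. In particular we obtain trajectories for unions of $k$ convex foliations, with a length constant depending only on $k$ and $d$. Such sets may have reentrant corners and several components, and need not be close to convex at any scale.

Several nonconvex cases have been studied before. Definable sweeping processes are treated in \cite{DD}, and descent curves for sets of positive reach are treated, in the plane, in \cite{LMV2,LLMV}. The existence theorems for merely continuous prox-regular moving sets in \cite{CMM,RS} use interiority assumptions of a uniform kind, which we do not need. On the side of curves, self-contractedness is relaxed in \cite{DDD} by allowing an error in the defining inequality. We instead allow the inequality to fail outright, and limit only the size of the configurations in which it fails for every pair.

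As in \cite{DDL}, trajectories arise as limits of Moreau's catching-up polygons \cite{M77}, parametrized by arclength. The main new ingredient is a length estimate for these polygons (Lemma~\ref{lem:length}), whose proof uses neither mean width nor a gradient inequality. For self-contracted curves, induction on the dimension appears in \cite{ST}, and excluded finite configurations of a different kind appear in \cite{LOZ}. Our constant comes from a compactness argument and is not meant to compete with the known constants in the convex case.

\section{Trajectories of foliations of finite type}

We work in $\R^d$ with its Euclidean inner product and norm. For a closed set $Q$, let $P_Q(z)$ be the set of points of $Q$ nearest to $z$. The (Fr\'echet) \emph{normal cone} at $x\in Q$ is
\[
N_Q(x)=\{v:\ \langle v,y-x\rangle\le o(\|y-x\|)\text{ as }y\to x\text{ in }Q\}.
\]
It is closed and convex, contains $z-x$ whenever $x\in P_Q(z)$, and is the usual normal cone when $Q$ is convex.

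\begin{definition}[Foliation]
A family $\{S_t\}_{t\in[a,b]}$ of nonempty closed subsets of $\R^d$ is a \emph{foliation} if
\begin{enumerate}
\item $S_t\subset\inter S_{t'}$ whenever $t<t'$;
\item $S_t=\bigcap_{t'>t}S_{t'}$ for $t<b$, and $S_t=\cl\bigcup_{t'<t}S_{t'}$ for $t>a$.
\end{enumerate}
Its \emph{level function} is $f(x)=\min\{t:x\in S_t\}$, for $x\in S_b$. We write $S_x=S_{f(x)}$.
\end{definition}

The sets $[f\le t]=S_t$ are closed and the sets $[f<t]$ are open, so $f$ is continuous on $S_b$. Property 2 also gives
\begin{equation}\label{eq:isc}
y\in S_t,\quad t_n\to t\qquad\Longrightarrow\qquad\dist(y,S_{t_n})\to0.
\end{equation}

\begin{remark}
The convex foliations of \cite{DDL} consist of convex sets satisfying property 1 and $\bigcup_t\partial S_t=S_b\setminus\inter S_a$. This gives the first half of property 2, and gives $\bigcup_{t'<t}S_{t'}=\inter S_t$ for $t>a$, whence the second half by convexity. More generally, the nonempty sublevel sets of a continuous function on $\R^d$ form a foliation as long as no local minimum value lies in $(a,b]$. A finite union of foliations indexed by $[a,b]$ is again a foliation.
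\end{remark}

For $x\in S_b$ and $r>0$, let $U_r(x)$ be the closure of the set of unit vectors that belong to $N_{S_y}(y)$ for some $y\in S_b$ with $\|y-x\|\le r$. Put $U(x)=\bigcap_{r>0}U_r(x)$, and let $\mathcal N(x)$ be the convex cone generated by $U(x)$. For convex foliations, and for those of uniformly positive reach, $\mathcal N(x)=N_{S_x}(x)$; see Corollary~\ref{cor:regular}.

\begin{definition}[Trajectories]
A locally absolutely continuous curve $\gamma\colon I\to S_b$ is a \emph{trajectory} of the foliation if $f\circ\gamma$ is strictly decreasing and $\dot\gamma(s)\in-\mathcal N(\gamma(s))$ for almost every $s\in I$.
\end{definition}

The next notion takes the place of convexity.

\begin{definition}[Staircases and finite type]
Let $\lambda\in(0,1)$. A sequence $(x_1,v_1),\dots,(x_k,v_k)$ of points and unit vectors is a \emph{$\lambda$-staircase} if
\[
\langle v_i,x_j-x_i\rangle>\lambda\|x_j-x_i\|\qquad\text{for all }i<j.
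\]
Let $f$ be a continuous function on a closed subset of $\R^d$, and write $S_x=[f\le f(x)]$. The sequence is a $\lambda$-staircase \emph{of $f$} if in addition $f(x_1)>\dots>f(x_k)$ and $v_i\in N_{S_{x_i}}(x_i)$. Let $m_X(\lambda)$ be the supremum of the number of terms in such a staircase with points in $X$. We say that $f$ is of \emph{finite type} if $m_X(\lambda)<\infty$ for every bounded $X$ and every $\lambda\in(0,1)$. A foliation is of finite type if its level function is.
\end{definition}

For a polygonal line with vertices $x_0,\dots,x_n$, we call $[x_{i-1},x_i]$ \emph{edge $i$} and put
\[
\ell_i=\|x_{i-1}-x_i\|,\qquad v_i=(x_{i-1}-x_i)/\ell_i.
\]
A list of edges forms a $\lambda$-staircase if the corresponding pairs $(x_i,v_i)$ do. Edges of one line are always listed in their natural order.

\begin{definition}[Greedy sequence]
A sequence $x_0,\dots,x_n$ is \emph{greedy} if $0<\|x_{i+1}-x_i\|\le\|x_j-x_i\|$ whenever $i<j$.
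\end{definition}

The following estimate is proved in Section~\ref{sec:length}.

\begin{lemma}[Lengths of greedy sequences]\label{lem:length}
For every $d$ and every function $m\colon(0,1)\to\mathbb N$ there are constants $K=K(d,m)$ and $\lambda_*=\lambda_*(d,m)>0$ with the following property. Let $x_0,\dots,x_n$ be a greedy sequence in $\R^d$. If for each $\lambda\in[\lambda_*,1)$ every $\lambda$-staircase formed by its edges has at most $m(\lambda)$ terms, then
\[
\sum_{i=1}^n\ell_i\le K\diam\{x_0,\dots,x_n\}.
\]
\end{lemma}

We also need to know that following the same route many times creates a long staircase, with a slope that does not depend on the number of passages.

\begin{lemma}[Repeated passages]\label{lem:repeat}
Let $\gamma\colon[0,1]\to\R^d$ be $\Lambda$-Lipschitz with image of diameter at least $1$, and let $k\in\mathbb N$. There is $\varepsilon>0$ with the following property. Suppose that $\gamma_1,\dots,\gamma_k\colon[0,1]\to\R^d$ are constant speed polygonal lines of length at most $\Lambda$, that their edges have length at most $\varepsilon$, and that $\|\gamma_j-\gamma\|_\infty\le\varepsilon$. Then one can choose an edge of each $\gamma_j$ so that these edges, ordered by $j$, form a $\frac1{4\Lambda}$-staircase.
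\end{lemma}

\begin{proof}
Choose $s\in(0,1)$ at which $w=\dot\gamma(s)$ exists and $\|w\|\ge1$. Put $e=w/\|w\|$ and $\eta=1/(40\Lambda)$. Choose $h>0$, and then $\varepsilon\le\eta h$, so small that the hypotheses imply
\[
\|\gamma_j(\tau)-\gamma(s)-(\tau-s)w\|\le\eta h\qquad\text{for }\tau\in[s-2kh,s]\subset[0,1].
\]
During the interval $J_j=[s-2jh,s-(2j-1)h]$, the curve $\gamma_j$ advances at least $h/2$ in the direction $e$ and travels at most $\Lambda h$. Hence some edge that it meets during $J_j$ has a pair $(p_j,u_j)$ with $\langle u_j,-e\rangle\ge1/(2\Lambda)$. The endpoint $p_j$ is within $2\eta h$ of $\gamma(s)+(\tau_j-s)w$ for some $\tau_j\in J_j$. For $i<j$ we have $\tau_i-\tau_j\ge h$, so the unit vector along $p_j-p_i$ is within $8\eta<1/(4\Lambda)$ of $-e$. The result follows.
\end{proof}

We can now state and prove the main result.

\begin{theorem}[Trajectories of foliations of finite type exist]\label{thm:main}
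Let $\{S_t\}_{t\in[a,b]}$ be a foliation of finite type and let $x_0\in S_b$. There is a $1$-Lipschitz trajectory $\gamma\colon I\to\R^d$ with $\gamma(0)=x_0$ such that either $I=[0,L]$ and $\gamma(L)\in S_a$, or $I=[0,\infty)$ and $\gamma$ is unbounded. Moreover, whenever $\gamma([s,s'])$ lies in a bounded open set $X$, we have
\begin{equation}\label{eq:chord}
s'-s\le K(d,m_X)\,\diam\gamma([s,s']).
\end{equation}
In particular, if $S_b$ is bounded, then $\gamma$ has finite length and ends in $S_a$.
\end{theorem}

\begin{proof}
We may assume $f(x_0)>a$. For each $n$, divide $[a,f(x_0)]$ into equal parts by points $f(x_0)=t_0>\dots>t_n=a$, and choose successively
\[
x_i\in P_{S_{t_i}}(x_{i-1}),\qquad i=1,\dots,n.
\]
Inductively $x_{i-1}\notin S_{t_i}$, so $x_i\in\partial S_{t_i}$ and $f(x_i)=t_i$. Thus $v_i\in N_{S_{x_i}}(x_i)$, and every staircase formed by the edges is a staircase of $f$. The sequence is greedy because the sets are nested.

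Let $\gamma_n$ be the arclength parametrization of this polygonal line on $[0,L_n]$, extended by a constant to $[0,\infty)$. By the Arzel\`a--Ascoli theorem we may pass to a subsequence along which $L_n\to L\in(0,\infty]$ and $\gamma_n$ converges locally uniformly to a $1$-Lipschitz curve $\gamma$. Put $I=[0,L]\cap\R$.

For each $T$, the lengths of the edges of $\gamma_n$ that start before time $T$ tend to zero uniformly. Otherwise there would be edges with lengths bounded away from zero whose initial vertices $y_n$ converge to some $y$. These lengths equal $\dist(y_n,S_{\tau_n})$ with $\tau_n\to f(y)$, contradicting \eqref{eq:isc}.

Each $\gamma(s)$, $s\in I$, is therefore a limit of vertices whose parameters tend to $s$. Consequently $\gamma$ lies in $S_b$, the function $f\circ\gamma$ is nonincreasing, and $\gamma(L)\in S_a$ if $L<\infty$. Applying Lemma~\ref{lem:length} to the vertices with parameters in $[s,s']$ and letting $n\to\infty$ gives \eqref{eq:chord}. In particular $\gamma$ is unbounded if $L=\infty$. Two claims remain.

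\begin{claim}
The function $f\circ\gamma$ is strictly decreasing.
\end{claim}

Suppose that $f\circ\gamma\equiv t^*$ on a nondegenerate compact interval. The levels of the vertices of $\gamma_n$ decrease strictly. So either all vertices with parameters in the first third of the interval have level above $t^*$, or all those in the last third have level below $t^*$. Pass to a subsequence on which the same alternative holds. Let $J$ be the corresponding third, and let $\Gamma_n$ be the polygonal line through the vertices of $\gamma_n$ with parameters in $J$.

After affine reparametrization on $[0,1]$, the lines $\Gamma_n$ converge uniformly to $\gamma|_J$, which is nonconstant by \eqref{eq:chord}. Their lengths are bounded and their edge lengths tend to zero. The levels of the vertices of $\Gamma_n$ span a compact interval that omits $t^*$ and converges to $\{t^*\}$. After a further extraction these intervals are pairwise disjoint. Given $k$, take $k$ of the lines with large indices and list them by decreasing level. Lemma~\ref{lem:repeat}, applied after a fixed dilation, produces a $\lambda$-staircase of $f$ with $k$ terms in a fixed bounded set, with $\lambda$ independent of $k$. This contradicts finite type.

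\begin{claim}
We have $-\dot\gamma(s)\in\conv U(\gamma(s))$ at every $s\in\inter I$ where $\gamma$ is differentiable.
\end{claim}

Fix a small $h>0$. For large $n$, every edge met by $\gamma_n$ during $[s,s+h]$ ends within $2h$ of $\gamma(s)$. Hence $(\gamma_n(s)-\gamma_n(s+h))/h$ lies in the compact set $\conv U_{2h}(\gamma(s))$. Letting $n\to\infty$ and then $h\to0$, we get $-\dot\gamma(s)\in\bigcap_{r>0}\conv U_r(\gamma(s))$. The sets $U_r(\gamma(s))$ are compact and nested, so by Carath\'eodory's theorem this intersection equals $\conv U(\gamma(s))$. This proves the claim and the theorem.
\end{proof}

\begin{corollary}[Smooth functions of finite type]\label{cor:smooth}
Let $f\colon\R^d\to\R$ be $C^1$-smooth and of finite type. Then every bounded orbit of \eqref{eq:grad} along which $\nabla f\ne0$ has finite length.
\end{corollary}

\begin{proof}
Let $X$ be the image of the orbit, put $m(\lambda)=m_X(\lambda/2)$, and fix a compact subarc, starting at $x_0$. This is an injective regular $C^1$ arc. Fix $h>0$. As long as the end of the arc is farther than $h$ from $x_i$, let $x_{i+1}$ be the last point of the arc at distance $h$ from $x_i$. The resulting sequence is finite and greedy.

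As $h\to0$ the parameter gaps tend to zero, by injectivity and compactness. So the polygonal length tends to the length of the arc, and eventually each $v_i$ is within $\lambda_*(d,m)/2$ of the unit normal $\nabla f(x_i)/\|\nabla f(x_i)\|$. For $\lambda\ge\lambda_*$, a $\lambda$-staircase of edges then yields a $(\lambda/2)$-staircase of $f$. By Lemma~\ref{lem:length}, the arc has length at most $K(d,m)\diam X$.
\end{proof}

\section{Lengths of greedy sequences}\label{sec:length}

This section proves Lemma~\ref{lem:length}. All constants depend only on $d$ and $m$. The staircase hypothesis will be used for finitely many values of $\lambda$, which also depend only on $d$ and $m$, and $\lambda_*$ is the least of them.

A \emph{block} $B$ is a string of consecutive vertices $x_p,\dots,x_q$, together with the edges $p+1,\dots,q$. Its length is denoted by $L(B)$.

\begin{claim}\label{cl:crowd}
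For each $\Lambda\ge1$ there is an integer $\nu(\Lambda)$ such that, for every $r>0$, a closed ball of radius $\Lambda r$ contains fewer than $\nu(\Lambda)$ edge-disjoint blocks with $\diam B\ge r$ and $L(B)\le\Lambda r$.
\end{claim}

\begin{proof}
We may take $r=1$ and center the ball at the origin. The $\Lambda$-Lipschitz curves from $[0,1]$ to this ball with diameter at least $1$ form a compact set in the uniform norm. Cover it by finitely many of the neighborhoods given by Lemma~\ref{lem:repeat} with $k=m(\frac1{4\Lambda})+1$, and let $\varepsilon$ be the least of their radii. By greediness, the initial vertices of edges longer than $\varepsilon$ are more than $\varepsilon$ apart. So at most $(1+2\Lambda/\varepsilon)^d$ of the blocks contain such an edge. Each neighborhood contains fewer than $k$ of the remaining blocks.
\end{proof}

For a linear subspace $V\subset\R^d$, define
\[
\sigma_V(B)=\sum_{\text{edges }i\text{ of }B}\dist(x_i-x_{i-1},V),\qquad D_V(B)=\diam B+\sigma_V(B).
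\]
Both quantities increase with $B$, and $\dist(y-x,V)\le\sigma_V(B)$ for any vertices $x,y$ of $B$. We prove by induction on $k$ that there is $A_k\ge1$ satisfying
\begin{equation}\label{eq:ind}
L(B)\le A_kD_V(B)\qquad\text{for all blocks $B$ and all $V$ of dimension }k.
\end{equation}
For $k=0$ take $A_0=1$. The case $k=d$ is the lemma.

Assume \eqref{eq:ind} for $k-1$. Fix $V$ of dimension $k$, write $\sigma=\sigma_V$ and $D=D_V$, and put $c=1/(4A_{k-1})\le1/4$. Call a block \emph{long} if $cL(B)\ge D(B)>0$. Our first observation is that a long block has an edge moving away from any distant point whose direction is close to $V$.

\begin{claim}\label{cl:long}
Let $x$ be a vertex of a long block $B$, and let $y$ be a point such that $D(B)$ and $\dist(y-x,V)$ are at most $\frac c8\|y-x\|$. Then some edge $i$ of $B$ satisfies
\[
\langle v_i,y-x_i\rangle\ge\tfrac c2\|y-x_i\|\qquad\text{and}\qquad\|y-x_i\|>\tfrac12\|y-x\|.
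\]
\end{claim}

\begin{proof}
Put $R=\|y-x\|$. The projection of $y-x$ onto $V$ has norm at least $\frac{31}{32}R$; let $e$ be its unit direction. Summing over the edges of $B$, we have
\[
\sum\ell_i|\langle v_i,e\rangle|\le\diam B+2\sum\ell_i\langle v_i,e\rangle_+ .
\]
Since $\dist(z,V\cap e^\perp)\le\dist(z,V)+|\langle z,e\rangle|$, the induction hypothesis for $V\cap e^\perp$ gives
\[
L(B)\le2A_{k-1}\Big(D(B)+\sum\ell_i\langle v_i,e\rangle_+\Big)
\le\frac{L(B)}2+\frac1{2c}\sum\ell_i\langle v_i,e\rangle_+ .
\]
Thus $\langle v_i,e\rangle\ge c$ for some $i$. For this edge,
$\langle v_i,y-x_i\rangle\ge(\frac{31}{32}-\frac18-\frac18)cR$, while $\frac{31}{32}R\le\|y-x_i\|\le\frac{33}{32}R$.
\end{proof}

Such an edge also exists when the sequence leaves a ball around $y$. Put
\[
\nu_0=\nu(112/c),\qquad\mu=\min\Big\{\frac c2,\ \frac2{7\nu_0+10}\Big\}.
\]

\begin{claim}\label{cl:leave}
Let $r>0$, and let $B$ be a block from $x_p$ to $x_q$ with $\|x_p-y\|\le r$ and $\|x_q-y\|\ge3r$. Suppose that $\sigma(B)\le cr/16$, and that $\dist(y-x,V)\le cr/16$ for all vertices $x$ of $B$. Then some edge $i$ of $B$ satisfies
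\[
\langle v_i,y-x_i\rangle\ge\mu\|y-x_i\|\qquad\text{and}\qquad\|y-x_i\|>r.
\]
\end{claim}

\begin{proof}
Shrinking $B$, we may assume $r<\|x_i-y\|<3r$ for $p<i<q$. Let $\mu'$ be the largest value of $\langle v_i,y-x_i\rangle/\|y-x_i\|$ for $p<i\le q$. We must show $\mu'\ge\mu$, so assume $\mu'<c/2$.

Let $B'$ be the possibly empty block $x_{p+1},\dots,x_{q-1}$. By Claim~\ref{cl:long}, a sub-block of $B'$ with $D\le cr/8$ is not long, and so has length at most $r/8$. Cut $B'$ into consecutive pieces, ending each piece as soon as its value of $D$ exceeds $cr/8$. The remainder has length at most $r/8$. Edges of $B'$ have length at most $6r$, so each piece has length at most $7r$. Each also has diameter at least $cr/16$. By Claim~\ref{cl:crowd} there are fewer than $\nu_0$ pieces, and hence $L(B')\le7\nu_0r$.

Put $R=\|x_q-y\|\ge3r$. Adding the first and last edges, we get $L(B)\le R+7(\nu_0+1)r$. Convexity of the norm gives $\|x_i-y\|-\|x_{i-1}-y\|\le\mu'\ell_i$ for $p<i\le q$. Summing, we conclude that
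\[
\mu'\ge\frac{R-r}{R+7(\nu_0+1)r}\ge\frac2{7\nu_0+10}.\qedhere
\]
\end{proof}

We now build staircases one term at a time. It is essential that $\mu$ stays fixed during this second induction.

\begin{claim}\label{cl:build}
For each $j\ge1$ there is $C_j\ge1/c$ such that the edges of any block with $L(B)\ge C_jD(B)>0$ contain a $(\mu/2)$-staircase with $j$ terms.
\end{claim}

\begin{proof}
Take $C_1=1/c$. Suppose that $C_j$ has been found, and let $B$ be a block containing no $(\mu/2)$-staircase with $j+1$ terms. It suffices to bound $L(B)$ by a constant multiple of $D(B)$.

Cut $B$ into consecutive blocks $B_1,\dots,B_M$, called \emph{cells}, ending each as soon as it satisfies $L\ge C_jD>0$. The remainder has length at most $C_jD(B)$. Call $r_\alpha=D(B_\alpha)$ the \emph{size} of $B_\alpha$. Each cell is long. Removing its last edge shows that $L(B_\alpha)\le(C_j+1)r_\alpha$. So we only need to bound $\sum_\alpha r_\alpha$. A \emph{run} is a union of consecutive cells.

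\smallskip
\emph{Step 1. If $y$ is a vertex of $B_\beta$, and an edge $i$ of an earlier cell satisfies $\langle v_i,y-x_i\rangle\ge\mu\|y-x_i\|$, then $\|y-x_i\|\le4r_\beta/\mu$.}

Otherwise every vertex $z$ of $B_\beta$ satisfies
\[
\langle v_i,z-x_i\rangle>\tfrac34\mu\|y-x_i\|\ge\tfrac35\mu\|z-x_i\|.
\]
We could then place edge $i$ in front of the $j$-term staircase contained in $B_\beta$, contrary to the choice of $B$.

\smallskip
\emph{Step 2. Put $\theta=\mu/64$. There are no indices $\alpha<\beta<\delta$ for which $r_\alpha$, $r_\delta$ and $\sigma(B_\alpha\cup\dots\cup B_\delta)$ are all at most $\theta r_\beta$.}

Suppose there are, and put $r=r_\beta/8$, so that $\theta r_\beta=\mu r/8\le cr/16$. Choose vertices $x$ of $B_\alpha$ and $y$ of $B_\delta$. Since $\diam B_\beta\ge(1-\theta)r_\beta\ge6r$, some vertex $z$ of $B_\beta$ has $\|z-y\|\ge3r$. If $\|x-y\|>r$, apply Claim~\ref{cl:long} to $B_\alpha$. If $\|x-y\|\le r$, apply Claim~\ref{cl:leave} to the block from $x$ to $z$. In either case we obtain an edge $i$ preceding $B_\delta$ with
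\[
\langle v_i,y-x_i\rangle\ge\mu\|y-x_i\|\qquad\text{and}\qquad\|y-x_i\|>r/2\ge4r_\delta/\mu.
\]
This contradicts Step 1.

\smallskip
\emph{Step 3. There is an integer $\nu_1$ such that, for every $r>0$, a run with $\sigma\le r/2$ contains fewer than $\nu_1$ cells with size in $[r,2r]$.}

Let $y$ be a vertex of the last such cell. If an earlier such cell had a vertex farther than $16r/\mu$ from $y$, Claim~\ref{cl:long} would give an edge contradicting Step 1. So all these cells lie within $16r/\mu$ of $y$. Each has diameter at least $r/2$ and length at most $2(C_j+1)r$. By Claim~\ref{cl:crowd} we may take $\nu_1=\nu(\max\{32/\mu,\,4(C_j+1)\})$.

\smallskip
\emph{Step 4. Summation.}

Choose an integer $h$ so large that $2^{-h}\le\theta$ and that $w=2h\nu_1$ satisfies $2w\,2^{-h}\le1/2$. Let $W_\beta$ be the run of cells $B_\alpha$ with $|\alpha-\beta|\le w$. Each index $\beta$ satisfies at least one of the following:
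\begin{enumerate}
\item[(a)] $\beta\le w$ or $\beta>M-w$;
\item[(b)] $r_\beta<2^{h+1}\sigma(W_\beta)$;
\item[(c)] $r_\beta<2^{-h}r_\alpha$ for some other cell $B_\alpha$ of $W_\beta$.
\end{enumerate}
Indeed, suppose that all three fail. Apply Step 3 to the $2h$ dyadic intervals that make up $[2^{-h}r_\beta,2^hr_\beta]$. We find that fewer than $w$ cells of $W_\beta$ have size at least $2^{-h}r_\beta$. So $W_\beta$ contains a cell of size below $\theta r_\beta$ on each side of $B_\beta$, contradicting Step 2.

Each cell belongs to at most $2w+1$ of the runs $W_\beta$. Summing over the three cases gives
\[
\sum_\beta r_\beta\le2w\,D(B)+2^{h+1}(2w+1)\,\sigma(B)+2w\,2^{-h}\sum_\beta r_\beta .
\]
The last term is at most half the left side, and $\sigma(B)\le D(B)$. This gives the required bound.
\end{proof}

For $j=m(\mu/2)+1$, no block contains the staircase described in Claim~\ref{cl:build}. Hence \eqref{eq:ind} holds with $A_k=C_j$, a constant independent of $V$. This completes the induction and the proof of Lemma~\ref{lem:length}.\hfill$\Box$

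\section{Examples of foliations of finite type}

Let $f$ be continuous on a closed subset of $\R^d$. Adapting the terminology of \cite{ADT}, we call its sublevel sets \emph{uniformly subsmooth} if for each bounded $X$ and each $\lambda>0$ there is $\rho>0$ such that
\begin{equation}\label{eq:sub}
\langle v,y-x\rangle\le\lambda\|v\|\,\|y-x\|
\end{equation}
whenever $x\in X$, $v\in N_{S_x}(x)$, $y\in S_x$ and $\|y-x\|<\rho$. This holds when all the sets have reach at least $R>0$, since then $\langle v,y-x\rangle\le\|v\|\,\|y-x\|^2/(2R)$ by \cite[Theorem 4.8]{Fed}.

Below, \emph{definable} refers to a fixed o-minimal structure on the real field. Semialgebraic functions are definable in every such structure, and restrictions to closed balls of real analytic functions on $\R^d$ are definable in $\R_{\rm an}$. We use the following consequence of the L-regular decomposition theorem \cite[Section 1]{KP}. Every bounded definable subset of $\R^d$ is a finite union of sets, each of which in suitable orthonormal coordinates is a graph or a band:
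\[
\{(x',g(x')):x'\in Z\}\qquad\text{or}\qquad\{(x',x_d):x'\in Z,\ g(x')<x_d<h(x')\}.
\]
Here $Z\subset\R^{d-1}$ is a bounded definable $C^1$ manifold, and $g<h$ are definable $C^1$ functions on $Z$ with bounded gradients. The next lemma is a variant of the almost isometric decompositions of Kurdyka and Orro \cite{KO}. We prove it because we need to control velocities as well as lengths.

\begin{lemma}[Almost straight paths]\label{lem:straight}
For each $\varepsilon>0$, a bounded definable set is a finite union of pieces with the following property. Any two points $x,y$ of a piece are joined within it by a $C^1$ path $\xi\colon[0,1]\to\R^d$ satisfying $\|\dot\xi-(y-x)\|\le\varepsilon\|y-x\|$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. It suffices to treat a graph or a band. Fix a small $\eta>0$. Split $Z$ into finitely many definable sets on which $\nabla g$ and $\nabla h$ oscillate by at most $\eta$, and apply the induction hypothesis to each of them with $\eta$ in place of $\varepsilon$. Take $x,y$ above one of the resulting pieces, and let $\zeta$ be the path joining $x'$ to $y'$.

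Write $g\circ\zeta=G+E_g$ and $h\circ\zeta=H+E_h$, where $G,H$ are affine and $E_g,E_h$ vanish at $0$ and $1$. By the chain rule, the derivatives of $g\circ\zeta$ and $h\circ\zeta$ oscillate by $O(\eta\|y-x\|)$. Hence
\[
|\dot E_g|+|\dot E_h|=O(\eta\|y-x\|),\qquad
|E_g(s)|+|E_h(s)|=O(\eta\|y-x\|)\min\{s,1-s\},
\]
with implied constants depending only on the gradient bounds. For a graph, take $\xi=(\zeta,g\circ\zeta)$.

For a band, let $z(s)=(1-s)x_d+sy_d$ and $\alpha=(z-G)/(H-G)$. Since $z-G$ and $H-z$ are positive affine functions on $[0,1]$, we have $0<\alpha<1$ and $|\dot\alpha(s)|\le1/\min\{s,1-s\}$. Lift $\zeta$ by giving it the last coordinate
\[
(1-\alpha)\,g\circ\zeta+\alpha\,h\circ\zeta=z+(1-\alpha)E_g+\alpha E_h .
\]
This path stays in the band, and its last coordinate has derivative $y_d-x_d+O(\eta\|y-x\|)$. A sufficiently small $\eta$ finishes the proof.
\end{proof}

\begin{theorem}[Functions of finite type]\label{thm:examples}
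A continuous function $f$ on a closed subset of $\R^d$ is of finite type in each of the following cases.
\begin{enumerate}
\item Its sublevel sets are convex. Then $m_X\le1$.
\item Its sublevel sets are uniformly subsmooth.
\item Its restriction to every closed ball is definable.
\item It is the minimum of functions $f_1,\dots,f_k$ of finite type, each extended by $+\infty$ outside its domain. Then $m_X$ is at most the sum of the corresponding bounds for the $f_j$.
\item It equals $g\circ\Phi$, where $g$ is of finite type and $\Phi$ is a $C^1$ diffeomorphism of $\R^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a $\lambda$-staircase of $f$ in a closed ball $X$, and note that $x_j\in S_{x_i}$ for $i<j$. Case 1 is immediate. In case 2, inequality \eqref{eq:sub} shows that the points are at least $\rho$ apart, so their number is bounded.

In case 3, cover the unit sphere by finitely many caps of diameter at most $\lambda/2$. For each cap, the set of $x\in X$ at which $N_{S_x}(x)$ meets the cap is definable. Decompose it by Lemma~\ref{lem:straight} with $\varepsilon=\lambda/2$. It suffices to show that no two terms $i<j$ of the staircase share both a cap and a piece. If they do, let $\xi$ be the path from $x_i$ to $x_j$. At each $s$ the cap contains a normal $v$ to $S_{\xi(s)}$ at $\xi(s)$, and
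\[
\langle v,\dot\xi(s)\rangle\ge\langle v_i,x_j-x_i\rangle-\lambda\|x_j-x_i\|>0.
\]
So for $s<1$ we have $\xi(s+\tau)\notin S_{\xi(s)}$ for all small $\tau>0$. The continuous function $f\circ\xi$ can therefore attain its maximum only at $1$. This contradicts $f(x_i)>f(x_j)$.

In case 4, assign to each $x_i$ an index $j$ with $f_j(x_i)=f(x_i)$. The set $[f_j\le f_j(x_i)]$ is contained in $S_{x_i}$, so $v_i$ is normal to it at $x_i$. The terms assigned to $j$ thus form a $\lambda$-staircase of $f_j$.

In case 5, let $\kappa\ge1$ bound the norms of $D\Phi(x)$ and its inverse on $X$. The vector $u_i=D\Phi(x_i)^{-T}v_i$ is normal to $\Phi(S_{x_i})$ at $\Phi(x_i)$. By uniform continuity of $D\Phi$, there is $\rho>0$, independent of the staircase, such that $i<j$ and $\|x_j-x_i\|\le\rho$ imply
\[
\langle u_i,\Phi(x_j)-\Phi(x_i)\rangle>\frac\lambda2\|x_j-x_i\|\ge\frac\lambda{2\kappa^2}\|u_i\|\,\|\Phi(x_j)-\Phi(x_i)\|.
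\]
Cover $X$ by finitely many sets of diameter at most $\rho$. The terms in each set give a $\lambda/(2\kappa^2)$-staircase of $g$ in $\Phi(X)$, so their number is bounded.
\end{proof}

Together with Corollary~\ref{cor:smooth}, cases 1 and 3 recover the two classical finite length theorems. We close by identifying the cone $\mathcal N$ in two situations.

\begin{corollary}[Subsmooth foliations]\label{cor:regular}
Consider a foliation by uniformly subsmooth sets, for instance by sets of reach at least $R>0$. Then $\mathcal N(x)=N_{S_x}(x)$ on $S_b$. If $S_b$ is bounded, every point of $S_b$ is joined to $S_a$ by a strictly descending solution of \eqref{eq:inc} of finite length.
\end{corollary}

\begin{proof}
Clearly $N_{S_x}(x)\subset\mathcal N(x)$. Let $v\in U(x)$ be a limit of unit normals at points $x_n\to x$. By \eqref{eq:isc}, each $y\in S_x$ is a limit of points $y_n\in S_{x_n}$. Passing to the limit in \eqref{eq:sub}, for each $\lambda>0$, shows that $v\in N_{S_x}(x)$. This cone is convex, so it equals $\mathcal N(x)$. Now apply Theorems~\ref{thm:main} and~\ref{thm:examples}.
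\end{proof}

For a convex foliation, inclusion \eqref{eq:inc} shows that $\|\gamma(s)-y\|$ is nonincreasing as long as $y\in S_{\gamma(s)}$. The trajectory is therefore self-contracted, and it is bounded even when $S_b$ is not. Thus Theorem~\ref{thm:main} contains the main theorem of \cite{DDL} in full.

\begin{corollary}[Unions of convex foliations]
Let $S_t=S_t^1\cup\dots\cup S_t^k$, where each $\{S^j_t\}_{t\in[a,b]}$ is a convex foliation, and suppose that $S_b$ is bounded. Then every point of $S_b$ is joined to $S_a$ by a trajectory $\gamma$ of length at most $K_{d,k}\diam S_b$, where $K_{d,k}$ depends only on $d$ and $k$. With $t(s)=f(\gamma(s))$, it satisfies
\[
-\dot\gamma(s)\in\sum_{j:\ \gamma(s)\in S^j_{t(s)}}N_{S^j_{t(s)}}(\gamma(s))\qquad\text{for almost every }s.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:examples} gives $m_X\le k$. The proof of Theorem~\ref{thm:main}, with Lemma~\ref{lem:length} applied to the constant function $k$, then gives the trajectory and the bound. After passing to a subsequence, any $v\in U(x)$ is a limit of normals to $S^j_{f(x_n)}$ at points $x_n\to x$, with $j$ fixed. Then $x\in S^j_{f(x)}$, and \eqref{eq:isc} for the $j$th foliation yields $v\in N_{S^j_{f(x)}}(x)$.
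\end{proof}

\end{document}
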